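# Proximity Algorithms: A Speed Limit for Large Corrals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wolfe's method is studied for a closed bounded convex set in a real Hilbert space that does not contain the origin and is regular at its nearest point (in $\mathbf R^n$, a $C^2$ boundary with positive curvature there suffices). It is shown that a large corral forces slow convergence. If the corrals of a nonterminating run eventually contain at least $m$ points, then its asymptotic error ratio per iteration is at least $1/4$ for $m=2$, at least $1/2$ for $m=3$, and at least $1-(\pi^2+o(1))/m^2$ for large $m$. Runs with $m$ points and ratio $\cos^2(\pi/(m+1))$ are constructed, so the constants $1/4$, $1/2$ and $\pi^2$ are best possible.

Let $\kappa\ge1$ be the ratio of the largest radius of curvature at the nearest point to the minimum distance. It follows that every nonterminating run returns infinitely often to corrals of $O(\sqrt\kappa)$ points, whatever the dimension. This order is also best possible.

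## Introduction

In collision detection, nondifferentiable optimization and optimal control, one often needs the minimum norm point of a convex set that is known only through its contact points. Gilbert's method [G1] minimizes the norm on the segment joining the current point to a new contact point. Hauser [H2] proposed instead to carry a *corral* of contact points, extending Wolfe's method for polytopes [W2] to convex sets in a Hilbert space. The same iteration underlies the GJK distance algorithm ([G2], [G3]).

Hauser tested the method on paraboloids in $\mathbf R^3$ and found that its speed depends little on their curvature. His Table 3.1 shows a further pattern. When the two radii of curvature are equal, a corral has at most two points, and reducing the error from $10^{-3}$ to $10^{-6}$ takes 5, 5 and 4 iterations. When the radii differ, a third point is available, and the same reduction takes 15, 10 and 10 iterations.

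In this paper we ask how fast the method can converge *at best* while it carries $m$ points. At a regular nearest point we show that the best asymptotic error ratio is

$$\tfrac14\quad(m=2),\qquad \tfrac12\quad(m=3),\qquad 1-\frac{\pi^2}{m^2}+O\Big(\frac{\log m}{m^3}\Big)\quad(m\to\infty).$$

The lower bound applies to every nonterminating run that eventually keeps at least $m$ points. It does not depend on the curvature, the dimension, the starting point, or the order in which points are deleted. Such a run needs at least a constant times $m^2$ iterations for each digit of accuracy.

Two consequences follow. First, since the method always does at least as well as a step of Gilbert's method, its corral must return infinitely often to size $O(\sqrt\kappa)$. Second, for a sequence of values of $\kappa$ tending to infinity, our examples have ratio exactly $1-2/\kappa$. Gilbert's method already guarantees $1-1/(1+\kappa)$. The insensitivity to curvature observed in $\mathbf R^3$ therefore fails in the worst case once the dimension is of order $\sqrt\kappa$.

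The earlier bounds known to us concern the worst case. On polytopes, Wolfe's method converges linearly with a constant depending on the polytope [L1], and it can take exponentially many steps ([D1], [D2]). Linear convergence of the two-point method on strongly convex sets away from the origin is classical [L2]. Recent lower bounds on strongly convex sets exhibit particular slow starting points [H1] or particular hard sets in high dimension ([G4], [P1]). The bounds of [P1] include the fully corrective method, on a set chosen for a given number of iterations. Corral methods are dual to cutting plane methods that drop constraints (see [Z1]), and the rate of cutting plane methods has long been observed to deteriorate with the dimension (see [W1]).

The closest earlier work is in geometry. Following a conjecture of Goddyn, Kanda and Koizumi [K1] studied sequences in $\mathbf R^d$ in which each point is the circumcenter of the preceding $d+1$ points. They proved that the smallest possible scale factor per step is $\cos(\pi/(d+2))$. In our setting this corresponds to an exact paraboloid, a corral of full dimension, and deletion of the oldest point at every step. Their proof uses a periodicity that is lost under other deletions. We replace it by a potential function that works for all deletion orders. Our examples are built on their extremal sequence, which we show can be generated by Wolfe's method.

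Section 1 collects definitions and two elementary lemmas. Section 2 states the algorithm and proves the speed limit. Section 3 constructs the examples and returns to Hauser's numerical results.

## 1. Preliminaries

Let $\mathbf H$ be a real Hilbert space. We write $\mathrm{co}$, $\mathrm{aff}$ and $\mathrm{ri}$ for the convex hull, affine hull and relative interior, and $\mathrm{Nr}(S)$ for the minimum norm point of a closed convex set $S$. A finite affinely independent set $Q$ is a *corral* if $x=\mathrm{Nr}(\mathrm{co}(Q))$ lies in $\mathrm{ri}(\mathrm{co}(Q))$. In that case $\langle x,y\rangle=\|x\|^2$ for all $y\in Q$.

Throughout, $C\subset\mathbf H$ is closed, bounded and convex, and $0\notin C$. Its support function is $\sigma(x)=\max_{y\in C}\langle x,y\rangle$, and a maximizer is a *contact point* for $x$. We scale $C$ so that $x^*=\mathrm{Nr}(C)$ has norm one. For $a\perp x^*$ we write $(\zeta,a)$ for $\zeta x^*+a$. Every point of $C$ has $\zeta\ge1$. Define

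$$f(u)\triangleq\sigma(-(1,u)),\qquad u\perp x^*. \tag{1.1}$$

This convex function has its minimum value $-1$ at $u=0$.

**Definition 1.2.** The set $C$ is *regular* if $f$ is twice continuously differentiable near $0$ and, with $\Lambda=f''(0)$, for each $\eta>0$ there is a ball about $0$ on which

$$|\langle w,(f''(u)-\Lambda)w\rangle|\le\eta\,\langle w,\Lambda w\rangle\qquad\forall\,w\perp x^*. \tag{1.3}$$

We put $\kappa\triangleq\|\Lambda\|$.

Condition (1.3) is automatic if $\Lambda$ is invertible or if $f$ is quadratic near $0$. In particular, a body in $\mathbf R^n$ is regular if its boundary is $C^2$ near $x^*$ and has positive Gaussian curvature there. The eigenvalues of $\Lambda$ are then the principal radii of curvature.

If $(\zeta,a)$ is a contact point for $-(1,u)$, then $-a$ is a subgradient of $f$ at $u$. Thus for regular $C$ and small $u$ the contact point is unique and equals

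$$\big(\langle u,\nabla f(u)\rangle-f(u),\ -\nabla f(u)\big). \tag{1.4}$$

We shall meet simplices in which each vertex is equidistant from all earlier vertices. These are said to be in good position in [K1].

**Definition 1.5.** Let positive numbers $\ell_i$ be given. A finite nonempty set $I$ of indices is *admissible* if there are affinely independent points $P_i$, $i\in I$, in a Euclidean space with $\|P_i-P_j\|=\ell_j$ whenever $i<j$. We write $R(I)$ for the radius of their circumscribed sphere in their affine hull.

A nonempty subset $I'$ of an admissible set $I$ is admissible, and $R(I')\le R(I)$. The next formula also appears in [K1, Lemma 2.4].

**Lemma 1.6.** If $k>\max I$ and $I\cup\{k\}$ is admissible, then $R(I)<\ell_k$ and

$$R(I\cup\{k\})=\frac{\ell_k^2}{2\sqrt{\ell_k^2-R(I)^2}}. \tag{1.7}$$

**Proof.** The point $P_k$ lies above the circumcenter of the other points, at height $\tau=(\ell_k^2-R(I)^2)^{1/2}>0$. The new center lies on the same normal line, at the signed height $z$ for which $R(I)^2+z^2=(\tau-z)^2$. The new radius is $\tau-z=\ell_k^2/(2\tau)$. $\boxtimes$

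We now define the constants in the speed limit. For $0<\theta\le1$ let

$$s_0=1,\qquad s_j=\frac{1+s_{j-1}^2}{2\theta}. \tag{1.8}$$

For $m\ge2$, the quantity $s_{m-1}/\theta$ decreases continuously and strictly from $\infty$ to $1$ as $\theta$ increases. Let $\theta_m\in(0,1)$ be the unique value for which $s_{m-1}=4\theta$. For example, $\theta_2=1/2$. Put

$$q_3\triangleq\tfrac12,\qquad q_m\triangleq\theta_m^2\quad(m\ne3). \tag{1.9}$$

**Lemma 1.10.** For every $m\ge2$,

$$m\le\frac{\pi}{\sqrt{1-\theta_m^2}}+\frac32\log\frac1{1-\theta_m^2}+7. \tag{1.11}$$

Consequently $q_m\ge1-\pi^2/m^2-O(m^{-3}\log m)$.

**Proof.** Define $\beta>0$ by $1/\theta_m=1+\beta^2/2$, so that $\beta^2\ge1-\theta_m^2$. Let

$$w_0=0,\qquad W_j=w_j^2+\beta^2,\qquad w_{j+1}=w_j+W_j/2.$$

Induction using (1.8) gives $w_j\le s_j-1$. Hence $w_j<3$ for $j\le m-1$. In particular $\beta^2=2w_1<6$ and $W_{m-1}<15$. Since $W_{j+1}\ge(1+w_j)W_j$, and $w\le3\log(1+w)$ on $[0,3]$, we have

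$$\sum_{j=0}^{m-2}w_j\le3\log(15/\beta^2).$$

The subtraction formula for the tangent gives

$$\alpha_j\triangleq\arctan\frac{w_{j+1}}\beta-\arctan\frac{w_j}\beta=\arctan\frac\beta{2+w_j}.$$

From $z/(1+z)\le\arctan z\le z$ for $z\ge0$ we obtain $1\le\alpha_j(2/\beta+1)+w_j/2$. The $\alpha_j$ sum to at most $\pi/2$, so

$$m-1\le\frac\pi\beta+\frac\pi2+\frac32\log\frac{15}{\beta^2}.$$

This implies (1.11). Finally, either $1-\theta_m^2<m^{-2}$, or (1.11) gives $\pi(1-\theta_m^2)^{-1/2}\ge m-3\log m-7$. The last assertion follows in both cases. $\boxtimes$

## 2. Theory

### 2.1. Basic Algorithm and Problem

Since we are interested in asymptotic rates, we state the algorithm without stopping tolerances.

**Algorithm 2.1**

Given: a corral $Q_0\subset C$, for instance a single point.

Step 0: Set $k=0$.

Step 1: Let $x_k=\mathrm{Nr}(\mathrm{co}(Q_k))$ and compute a contact point $y_k$ for $-x_k$.

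Step 2: If $G_k\triangleq\langle x_k,x_k-y_k\rangle=0$, stop.

Step 3: Choose a corral $Q_{k+1}\subset Q_k\cup\{y_k\}$ whose nearest point satisfies

$$\|x_{k+1}\|\le\min_{x\in[x_k,y_k]}\|x\|. \tag{2.2}$$

Step 4: Increase $k$ by one and return to Step 1. $\boxtimes$

Hauser gives two ways to carry out Step 3. *Wolfe's subprocedure* moves from $x_k$ toward the nearest point of the affine hull of $Q_k\cup\{y_k\}$. When a weight reaches zero, it deletes that point and continues toward the nearest point of the smaller affine hull. It stops on reaching a corral, and it satisfies (2.2) by [H2, Theorem 2.29]. The *exact subprocedure* returns the corral containing $\mathrm{Nr}(\mathrm{co}(Q_k\cup\{y_k\}))$ in the relative interior of its convex hull [H2, Theorem 2.46]. The results of this section hold for both, and for any other choice allowed by Step 3.

A *run* will mean a nonterminating execution of Algorithm 2.1. Minimizing on the segment in (2.2) gives

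$$\|x_k\|^2-\|x_{k+1}\|^2\ge\min\Big\{G_k,\ \frac{G_k^2}{\|x_k-y_k\|^2}\Big\}. \tag{2.3}$$

We use the notation

$$x_k=\zeta_k(1,u_k),\qquad \epsilon_k\triangleq\|x_k\|-1,\qquad g_k\triangleq\frac{G_k}{\zeta_k}=\frac{\|x_k\|^2}{\zeta_k}+f(u_k). \tag{2.4}$$

The following is a local form of the classical linear convergence estimate. Its proof uses only (2.2), so it applies equally to Gilbert's two-point method.

**Lemma 2.5.** For a run on a regular set, $x_k\to x^*$, $\epsilon_k\le g_k=O(\epsilon_k)$, and

$$\limsup_{k\to\infty}\frac{\epsilon_{k+1}}{\epsilon_k}\le\max\Big\{\frac12,\ \frac\kappa{1+\kappa}\Big\}. \tag{2.6}$$

**Proof.** Since $\langle x_k,y_k\rangle\le\langle x_k,x^*\rangle\le\|x_k\|$, we have $\epsilon_k\le G_k/\|x_k\|\le g_k$. By (2.3), $G_k\to0$. Therefore $\Delta_k\triangleq\|x_k\|^2-1\to0$, and $\|x_k-x^*\|^2\le\Delta_k$ gives convergence.

Drop the subscripts and put $S=\langle u,u+\Lambda u\rangle$. The identity $1+\Delta=\zeta^2(1+\|u\|^2)$ shows that $\|u\|^2\le\Delta$ and $\zeta=1+\frac12(\Delta-\|u\|^2)+o(\Delta)$. Expanding (2.4) and (1.4) now yields

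$$G=\tfrac12(\Delta+S)+o(\Delta),\qquad \|x-y\|^2\le(1+\kappa)S+o(\Delta).$$

Thus $g=O(\Delta)$ and $G\ge(\frac12-o(1))\Delta$. Since $\Delta S\le\frac14(\Delta+S)^2$, we also have $\Delta\|x-y\|^2\le(1+\kappa+o(1))G^2$. Substitution in (2.3) gives (2.6), because $\Delta=\epsilon(2+\epsilon)$. $\boxtimes$

We seek a bound in the opposite direction.

**Problem 2.7.** Given $m\ge2$, determine the infimum $q_m^*$ of $\liminf_k\epsilon_k^{1/k}$ over all regular sets and all runs with $|Q_k|\ge m$ for all large $k$. $\boxtimes$

### 2.2. The Geometry of a Corral

Consider a run on a regular set. No point $y$ can remain in the corral forever. If it did, passing to the limit in $\langle x_k,y\rangle=\|x_k\|^2$ would make $y$ a contact point for $-x^*$. Then $y=x^*$ by (1.4), so $x_k=x^*$ and the algorithm would have stopped.

Label each contact point in the corral by the iteration at which it was last inserted. For large $k$ we then have $Q_k=\{y_i\mid i\in I_k\}$, where

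$$\max I_k<k,\qquad I_{k+1}\subset I_k\cup\{k\},\qquad \min I_k\to\infty.$$

The next lemma shows that, after an arbitrarily small change of rate, the gaps $g_i$ are the squared edge lengths of a simplex.

**Lemma 2.8.** Fix $m\ge2$ and $\gamma>1$, and put $\ell_i=\gamma^i\sqrt{g_i}$. For all large $k$, every nonempty subset of $I_k\cup\{k\}$ with at most $m+1$ elements is admissible.

**Proof.** Write $D(j,i)=f(u_j)-f(u_i)-\langle\nabla f(u_i),u_j-u_i\rangle$. If $i<j$ both belong to $I_k\cup\{k\}$, then $y_i\in Q_j$. By (1.4) and (2.4),

$$D(j,i)=f(u_j)+\langle(1,u_j),y_i\rangle=g_j. \tag{2.9}$$

Let the subset be $i_0<\dots<i_p$, with $1\le p\le m$. For $1\le j\le p$ put

$$v_j=u_{i_j}-u_{i_{j-1}},\qquad w_j=\nabla f(u_{i_j})-\nabla f(u_{i_{j-1}}),\qquad \bar g_j=g_{i_j}.$$

For $l>j$, the definition of $D$ and (2.9) give

$$\begin{aligned}\langle v_l,w_j\rangle&=D(i_l,i_{j-1})-D(i_l,i_j)-D(i_{l-1},i_{j-1})+D(i_{l-1},i_j)\\&=\begin{cases}-\bar g_j,&l=j+1,\\0,&l\ge j+2.\end{cases}\end{aligned} \tag{2.10}$$

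Let $|v|_\Lambda^2=\langle v,\Lambda v\rangle$. By Taylor's formula, (1.3) and polarization,

$$2\bar g_j=(1+o(1))|v_j|_\Lambda^2,\qquad \langle v_l,w_j\rangle=\langle v_l,\Lambda v_j\rangle+o(1)\,|v_l|_\Lambda|v_j|_\Lambda.$$

The error terms tend to zero as $k\to\infty$, uniformly over the subsets considered.

The matrix with entries $\langle v_l,\Lambda v_j\rangle/(2\sqrt{\bar g_l\bar g_j})$ is positive semidefinite. By the preceding formulas it differs entrywise by $o(1)$ from $\mathrm{Id}-T$, where the only nonzero entries of $T$ are

$$T_{j,j+1}=T_{j+1,j}=\tfrac12\sqrt{\bar g_j/\bar g_{j+1}}.$$

Since $p\le m$, the largest eigenvalue of $T$ is less than $\gamma$ for large $k$.

Define $\tilde T$ in the same way with entries $\ell_{i_j}/(2\ell_{i_{j+1}})$. Then $0\le\tilde T\le T/\gamma$ entrywise, so $\mathrm{Id}-\tilde T$ is positive definite. Hence there are linearly independent vectors $e_1,\dots,e_p$ with

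$$\|e_j\|^2=\ell_{i_j}^2,\qquad \langle e_j,e_{j+1}\rangle=-\tfrac12\ell_{i_j}^2,$$

and all other inner products zero. They satisfy $\|e_{j+1}+\dots+e_l\|^2=\ell_{i_l}^2$ for $j<l$. Their partial sums, starting with $0$, are the required points. $\boxtimes$

### 2.3. A Potential for Arbitrary Deletions

We now show that the edge lengths of such simplices cannot shrink quickly. The proof orders the vertices by how long they will survive, and takes a weighted geometric mean of lengths attached to the resulting chain of faces.

**Lemma 2.11.** Let $m\ge2$. For $k_0\le k\le k_1$, let $I_k$ be a set of at least $m$ indices less than $k$, with $I_{k+1}\subset I_k\cup\{k\}$ for $k<k_1$. Suppose that every nonempty subset of $I_k\cup\{k\}$ with at most $m+1$ elements is admissible. Then

$$\ell_{k_1}^2\ge\frac1{16}\,q_m^{\,k_1-k_0}\min_{i\in I_{k_0}}\ell_i^2. \tag{2.12}$$

**Proof.** First let $m=3$. If $i<j$ are the two smallest elements of $I_k$, then $j\le k-2$, and the triangle inequality for $\{i,j,k\}$ gives $\ell_k^2\ge\ell_j^2/4$. Start at $k_1$ and repeat this step until the index falls below $k_0$. This takes at most $(k_1-k_0)/2+1$ steps and ends in $I_{k_0}$, which proves (2.12).

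For the other values of $m$ write $\theta=\theta_m$. We choose an ordered list of $m$ distinct elements of each $I_k$, working backward from an arbitrary list at time $k_1$. If $k$ does not occur in the list at time $k+1$, we use the same list at time $k$. If it occurs in position $r$, we remove it and append an unused element of $I_k$ at the end.

Let $R_j$ be the circumradius of the first $j$ elements of the list at time $k$. Then $0=R_1<R_2\le\dots\le R_m<\ell_k$. Primes will denote quantities at time $k+1$.

Consider a step at which the list changes. Rescale so that $\ell_k=1$, and put $\tau_j=(1-R_j^2)^{1/2}$. By Lemma 1.6,

$$R_j'=R_j\quad(j<r),\qquad R_j'=\frac1{2\tau_{j-1}}\quad(j\ge r). \tag{2.13}$$

Here we may assume $2\le r\le m$, since $r=1$ gives the same radii as $r=2$. Define

$$d_j=\sqrt{R_{j+1}^2-R_j^2},\quad t_j=R_{j+1}+d_j\quad(1\le j<m),\qquad t_m=R_m. \tag{2.14}$$

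Every $t_j$ lies in $[R_2,2R_m]$. Put $\xi_j=1$ for $0\le j\le r-2$, and $\xi_j=t_j/\tau_j$ for $r-1\le j\le m-1$. We claim that

$$\frac{t_j'}{t_j}\ge\frac{1+\xi_{j-1}^2}{2\xi_j}\quad(1\le j<m),\qquad \frac{t_m'}{t_m}\ge\frac{\xi_{m-1}}4. \tag{2.15}$$

*Case 1:* $j\le r-2$. Both sides equal one.

*Case 2:* $j=r-1$. Here $R_j'=R_j$ and $R_{j+1}'=(\tau_j^2+R_j^2)/(2\tau_j)$. Hence $d_j'=|\tau_j^2-R_j^2|/(2\tau_j)$ and $t_j'\ge\tau_j$. This is (2.15), since $\xi_{j-1}=1$.

*Case 3:* $r\le j<m$. Write $\tau,d,t$ for $\tau_{j-1},d_{j-1},t_{j-1}$. Then $\tau_j^2=\tau^2-d^2$, and (2.13) gives $d_j'=d/(2\tau\tau_j)$. Therefore

$$\frac{t_j'}{\tau_j}=\frac{\tau+d}{2\tau\tau_j^2}=\frac1{2\tau(\tau-d)}.$$

From $(t-d)^2=R_j^2=1-\tau^2+d^2$ we get $\tau^2+t^2=1+2td$, and so

$$(\tau^2+t^2)(\tau-d)=\tau-d(t-\tau)^2\le\tau.$$

It follows that $t_j'/\tau_j\ge(\tau^2+t^2)/(2\tau^2)=(1+\xi_{j-1}^2)/2$, as required.

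*Case 4:* $j=m$. We have $t_m'/t_m=\xi_{m-1}/(2t_{m-1}R_m)$, and $t_{m-1}\le2R_m<2$.

This proves (2.15). The position $r$ no longer appears in these inequalities, so one choice of weights will serve for every step.

Take $s_j$ from (1.8), and put $\chi_j=\log(\xi_j/s_j)$ and $\mu_j=2s_j^2/(1+s_j^2)$. Note that $\chi_0=0$. The convex function $z\mapsto\log(1+e^{2z})$ lies above its tangent at $\log s_{j-1}$. Hence (2.15), (1.8) and $s_{m-1}=4\theta$ imply

$$\log\frac{t_j'}{t_j}\ge\log\theta+\mu_{j-1}\chi_{j-1}-\chi_j\quad(1\le j<m),\qquad \log\frac{t_m'}{t_m}\ge\log\theta+\chi_{m-1}.$$

Choose positive weights $\lambda_1,\dots,\lambda_m$ with sum one such that $\lambda_{m-1}=\lambda_m$ and $\lambda_j=\mu_j\lambda_{j+1}$ for $1\le j\le m-2$. They depend only on $m$. In the weighted sum of the inequalities every $\chi_j$ cancels. Thus

$$V\triangleq\prod_{j=1}^m t_j^{\lambda_j}\qquad\text{satisfies}\qquad V'\ge\theta V.$$

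This conclusion is unaffected by the rescaling, and it is trivial when the list does not change.

At time $k_1$ we have $V\le2R_m<2\ell_{k_1}$. At time $k_0$ we have $V\ge R_2\ge\frac12\min_{i\in I_{k_0}}\ell_i$. Combining these bounds and squaring gives (2.12). $\boxtimes$

### 2.4. The Speed Limit

We can now prove the main result. It allows the corral to fall below $m$ points occasionally.

**Theorem 2.16.** Let $C$ be regular and let $m\ge2$. Every run of Algorithm 2.1 with $|Q_k|\ge m$ for all large $k$ satisfies

$$\liminf_{k\to\infty}\epsilon_k^{1/k}\ge q_m. \tag{2.17}$$

More generally, suppose that $|Q_k|\ge2$ for all large $k$, and that the set of $k$ with $|Q_k|<m$ has upper density $\delta$. Then (2.17) holds with $64^{-\delta}q_m$ in place of $q_m$.

**Proof.** Fix $\gamma>1$ and take $\ell_i$ as in Lemma 2.8. Let $L_k=\min_{i\le k}\ell_i^2$. Call $k$ *exceptional* if $|Q_k|<m$, and let $N_k$ count the exceptional indices up to $k$. We consider only indices so large that Lemma 2.8 applies and $|Q_k|\ge2$.

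At an exceptional index, the triangle inequality for $k$ and two elements of $I_k$ gives $L_k\ge L_{k-1}/4$. If $k_0,\dots,k_1$ are all nonexceptional, we apply Lemma 2.11 to each initial part of this block and obtain

$$L_{k_1}\ge\tfrac1{16}\,q_m^{\,k_1-k_0}L_{k_0-1}.$$

There are at most $N_k+1$ maximal blocks up to $k$. Hence, for some $A>0$ independent of $k$,

$$\gamma^{2k}g_k\ge L_k\ge A\,q_m^k\,64^{-N_k}.$$

By Lemma 2.5, $g_k=O(\epsilon_k)$. Taking $k$th roots, letting $k\to\infty$, and then letting $\gamma\downarrow1$ proves the theorem. $\boxtimes$

A run cannot be slower than (2.6) allows. The speed limit therefore restricts the number of points that it can keep.

**Corollary 2.18.** Let $C$ be regular with $\kappa\ge1$, in a Hilbert space of any dimension. Every run satisfies

$$\liminf_{k\to\infty}|Q_k|\le\pi\sqrt{1+\kappa}+\tfrac32\log(1+\kappa)+7. \tag{2.19}$$

**Proof.** Suppose that $|Q_k|\ge m\ge4$ for all large $k$. By (2.17) and (2.6), $\theta_m^2\le\kappa/(1+\kappa)$. Now apply (1.11). $\boxtimes$

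## 3. Examples and Performance

We now construct runs that show how close these bounds are to the truth. Throughout this section $n\ge2$, $\mathbf H=\mathbf R\times\mathbf R^{n-1}$, and

$$\varphi=\frac\pi{n+1},\qquad c=\cos\varphi,\qquad \kappa=\frac2{\sin^2\varphi},\qquad Z=1+\frac1\kappa.$$

In particular $c^2=1-2/\kappa$.

### 3.1. A Spiral on a Paraboloid

The following sequence is the extremal sequence of [K1], centered at its limit. We give an explicit form because we need to locate certain points inside its simplices.

**Lemma 3.1.** There are points $a_k\in\mathbf R^{n-1}$, $k\in\mathbf Z$, and an orthogonal map $U$ with $a_{k+1}=cUa_k$, $U^{n+1}=-\mathrm{Id}$ and $0<\|a_0\|<1$, such that

$$\|a_k-a_{k-j}\|=c^k\qquad(1\le j\le n), \tag{3.2}$$

$$\sum_{j=1}^nc^j\sin(j\varphi)\,a_{k-j}=0,\qquad \sum_{j=1}^nc^j\cos(j\varphi)\,a_{k-j}=-a_k. \tag{3.3}$$

The points $a_{k-n},\dots,a_{k-1}$ are the vertices of a simplex whose interior contains $0$, $-Za_k/\kappa$ and $-Za_{k-1}/\kappa$.

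**Proof.** Let $\omega$ range over the $n+1$ odd multiples of $\varphi$ modulo $2\pi$. Put $N=(1+c^{-n-1})^{-1}$. Summing a geometric series, define

$$\nu(\omega)\triangleq\frac N{n+1}\sum_{l=0}^nc^{-l}\cos(l\omega)=\frac{c\,(c-\cos\omega)}{(n+1)\,|c-e^{\mathrm i\omega}|^2}.$$

This number is zero for $\omega=\pm\varphi$ and positive otherwise. Let $a_k$ have coordinates $c^k\sqrt{\nu(\omega)}\,e^{\mathrm ik\omega}$, $\omega\ne\pm\varphi$. The coordinates at $\omega$ and $-\omega$ are conjugate, so these vectors lie in a real Euclidean space of dimension $n-1$. Let $U$ be coordinatewise multiplication by $e^{\mathrm i\omega}$.

For integers $|p|\le2n$, the mean of $\cos(p\omega)$ over all $n+1$ values of $\omega$ is $1$ if $p=0$, is $-1$ if $|p|=n+1$, and is $0$ otherwise. Hence

$$\|a_k\|^2=Nc^{2k},\qquad \langle a_k,a_{k-j}\rangle=\tfrac12Nc^{2k}(c^{-2j}-c^{-n-1})\quad(1\le j\le n).$$

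This gives (3.2). The identities (3.3) follow from $\sum_{j=0}^ne^{\mathrm ij(\pm\varphi-\omega)}=0$ for $\omega\ne\pm\varphi$.

Any $n-1$ consecutive points are linearly independent, by the Vandermonde determinant. The first identity in (3.3) then shows that $n$ consecutive points form a simplex with $0$ in its interior. Put $K^*=\sin^2\varphi/(1+c^{n+1})$. Since

$$\sum_{j=0}^nc^je^{\mathrm ij\varphi}=(1+c^{n+1})(1+\mathrm i\cot\varphi),$$

the weight of $a_{k-j}$ in the representation of $0$ is

$$w_j=K^*c^{j-1}\frac{\sin(j\varphi)}{\sin\varphi}\ge K^*c^{j-1}.$$

Let $K=Z/\kappa$. We have $K<K^*$, because $Z(1+c^{n+1})<Z(1+c^2)=2(1-\kappa^{-2})<2$. The weights of $-Ka_{k-1}$ are $(1+K)w_1-K$ and $(1+K)w_j$ for $j\ge2$, and all are positive. By (3.3), the weights of $-Ka_k$ are

$$Kc^j\cos(j\varphi)+(1-Kc^{n+1})w_j\ge c^{j-1}\big(K^*-K(c^2+c^{n+1}K^*)\big).$$

These are positive because $c^2+c^{n+1}K^*<1$. $\boxtimes$

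The next lemma gives conditions under which the algorithm always deletes its oldest point. Consider distinct points $y_i=(1+b_i,\tilde a_i)\in C$ with $0\le b_i\le1/\kappa$. Put

$$Q_k=\{y_{k-n},\dots,y_{k-1}\},\qquad S_k=\mathrm{co}\{\tilde a_{k-n},\dots,\tilde a_{k-1}\}. \tag{3.4}$$

Assume that $0$ is interior to each $S_k$. Then $\mathrm{aff}(Q_k)$ is a hyperplane of the form $\zeta=1+h_k+\langle p_k,a\rangle$.

**Lemma 3.5.** Suppose that, for all $k\ge k_0$,

(a) $y_k$ is the only minimizer of $\zeta-\langle p_k,a\rangle$ on $C$, and

(b) $-Zp_k$ is interior to both $S_k$ and $S_{k+1}$.

Then each $Q_k$, $k\ge k_0$, is a corral, and both subprocedures pass from $Q_k$ to $Q_{k+1}$.

**Proof.** The line $\{\zeta(1,-p_k)\mid\zeta\in\mathbf R\}$ is normal to $\mathrm{aff}(Q_k)$. For $1\le\zeta\le Z$, the point $-\zeta p_k$ is interior to $S_k$ and $S_{k+1}$. The first coordinates on $\mathrm{co}(Q_k)$ and $\mathrm{co}(Q_{k+1})$ lie in $[1,Z]$. By the intermediate value theorem, the line meets the relative interiors of both sets. In particular, $Q_k$ is a corral and $x_k$ lies on the line.

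By (a), the contact point is $y_k$, and it lies strictly on the origin's side of $\mathrm{aff}(Q_k)$. Thus $\Sigma=\mathrm{co}(Q_k\cup\{y_k\})$ is an $n$-simplex in $\{\zeta\ge1\}$. The segment from $x_k$ to $0=\mathrm{Nr}(\mathrm{aff}(\Sigma))$ leaves $\Sigma$ through the relative interior of the facet $\mathrm{co}(Q_{k+1})$. Wolfe's subprocedure therefore deletes $y_{k-n}$, and then stops because $Q_{k+1}$ is a corral. The hyperplane of that facet separates $0$ from $\Sigma$, so the exact subprocedure gives the same result. $\boxtimes$

We apply this to one of the test sets of Gilbert used in [H2], the paraboloid of revolution

$$C_n\triangleq\Big\{(\zeta,a)\ \Big|\ 1+\frac{\|a\|^2}{2\kappa}\le\zeta\le2\Big\}. \tag{3.6}$$

It is regular, with $f(u)=-1+\frac\kappa2\|u\|^2$ near $0$.

**Theorem 3.7.** There is an initial corral in $C_n$ from which Algorithm 2.1, with either subprocedure, keeps $n$ points at every iteration and has $\epsilon_k=\Theta(c^{2k})$.

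**Proof.** Take $\tilde a_i=a_i$ and $b_i=\|a_i\|^2/(2\kappa)$ for $i\ge0$. Start from $Q_n$, numbering the iterations from $n$. On the paraboloid,

$$\zeta-\frac{\langle a_k,a\rangle}\kappa=1+\frac{\|a-a_k\|^2-\|a_k\|^2}{2\kappa}.$$

By (3.2), this expression is constant on $Q_k$. Hence $p_k=a_k/\kappa$, and condition (a) holds. Condition (b) follows from Lemma 3.1. Finally, $u_k=-p_k$, so (2.9) gives $g_k=\frac\kappa2\|u_k-u_{k-1}\|^2=c^{2k}/(2\kappa)$ for large $k$. Lemma 2.5 completes the proof. $\boxtimes$

### 3.2. Starting from a Single Point

Hauser starts the algorithm from one point. The same spiral can be reached from such a start if the set is changed away from $x^*$.

**Theorem 3.8.** There is a regular compact convex set in $\mathbf R^n$, with $f(u)=-1+\frac\kappa2\|u\|^2$ near $0$, and a one-point initial corral with the following property. If contact points are chosen to be extreme points, then Algorithm 2.1, with either subprocedure, eventually keeps $n$ points at every iteration and has $\epsilon_k=\Theta(c^{2k})$.

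**Proof.** Fix $M\ge1$ such that $M\,\mathrm{co}\{a_{1-n},\dots,a_0\}$ contains the ball of radius $2$ about $0$. We shall choose, in this order, a small $\eta>0$ with $1+\eta\le c^{-1/2}$, a large $B$, and a small $\psi>0$. Put $\psi_i=\min\{1,\psi(1+\eta)^i\}$ and

$$(b_i,\tilde a_i)=\begin{cases}(\psi B^{1-i},\ Ma_i),&1-n\le i\le0,\\[2pt] \big(\psi_i\|a_i\|^2/(2\kappa),\ a_i\big),&i\ge1.\end{cases} \tag{3.9}$$

For $i\ge1$ we have $\psi_ic^i\le\psi$ and $b_i\le\psi$. Each $S_k$, $k\ge1$, has $0$ in its interior, and all $b_i\le1/\kappa$ if $\psi$ is small. We first verify condition (b), and condition (a) restricted to the points $y_i$ and $x^*=(1,0)$.

*Case 1:* $k>n$. For $i\ge1$, the ratio $\psi_i/\psi_k$ lies between $1$ and $(1+\eta)^{i-k}$. The configurations $(c^{-k}a_{k+j})_{j\in\mathbf Z}$ are congruent for all $k$. Comparison with Theorem 3.7 therefore gives

$$\kappa p_k/\psi_k=a_k+O(\eta c^k),$$

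with a constant depending only on $n$. Since $\psi_k\le1$, Lemma 3.1 implies (b) for small $\eta$.

For $i\ge1$ put $j=i-k$, and recall that $N=\|a_0\|^2$. The quantity to be minimized in (a), after normalization, is

$$E_i\triangleq\frac{\kappa\,(b_i-\langle p_k,a_i\rangle)}{\psi_kc^{2k}}=\frac{\psi_i}{\psi_k}\,\frac N2c^{2j}-c^{-2k}\langle a_k,a_i\rangle+O(\eta c^j).$$

For $j>0$ we have $E_i\ge-O(c^j)$. For $j<0$ we have $E_i\ge\frac N2c^{3j/2}-O(c^j)$. Thus there is a $J$, depending only on $n$, such that $E_i\ge-N/4$ whenever $|j|>J$. For $|j|\le J$,

$$E_i=-\tfrac12N+\tfrac12\|a_j-a_0\|^2+O(\eta).$$

For small $\eta$, the minimum is therefore negative and is attained only at $i=k$. The point $x^*$ has value zero. For $i\le0$, the bound $\|p_k\|=O(\psi)$ gives $b_i-\langle p_k,\tilde a_i\rangle\ge\psi(B-O(M))$, which is positive for large $B$.

*Case 2:* $1\le k\le n$. The ratio $b_i/b_{k-n}$ is at least $B$ for $i<k-n$ and at most $1/B$ for $i>k-n$. As $B\to\infty$, the pair $(h_k,p_k)/b_{k-n}$ therefore tends, uniformly in $\psi$, to a pair $(h,p)$. The function $h+\langle p,\cdot\rangle$ is the barycentric coordinate of $\tilde a_{k-n}$ in $S_k$, so $h>0$.

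The values $(b_i-\langle p_k,\tilde a_i\rangle)/b_{k-n}$ tend to $+\infty$ for $i<k-n$, to $h$ for $k-n\le i<k$, and uniformly to $-\langle p,a_i\rangle$ for $i\ge k$. It is thus enough to prove that $X\triangleq\langle p,a_k\rangle>0$ and that $\langle p,a_i\rangle\le cX$ for $i>k$.

For $1\le j<n$ put $z_j=-c^j\langle p,a_{k-j}\rangle$. This equals $c^jh$ for $j<k$ and $c^jh/M$ for $j\ge k$, so the $z_j$ are positive and decreasing. Put $Y=c^n\langle p,a_{k-n}\rangle$. The first identity in (3.3), at $k+1$ and at $k$, gives

$$X\sin\varphi=\sum_{j=1}^{n-1}z_j\sin((j+1)\varphi),\qquad Y\sin\varphi=\sum_{j=1}^{n-1}z_j\sin(j\varphi).$$

Since $\sin(j\varphi)\ge\sin\varphi$ for $1\le j\le n$, we have $X\ge z_j$ for each $j$, and summation by parts gives $X\ge Y>0$. Thus $|c^{k-i}\langle p,a_i\rangle|\le X$ for $k-n\le i\le k$. Because $U^{n+1}=-\mathrm{Id}$, this inequality holds for all $i$, which proves what was needed.

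Fix $B$ large enough for both cases. Then $p_k=O(\psi)$ for $k\le n$, so (b) holds for these $k$ when $\psi$ is small.

*The set.* Let $\Gamma=\{(1+\|a\|^2/(2\kappa),a)\mid\|a\|\le r\}$ with $0<r\le1$, and let $C$ be the convex hull of $\Gamma$ and all the $y_i$. Only finitely many $y_i$ lie outside $\Gamma$, and each has first coordinate greater than one. Hence $C$ is compact, its nearest point is $(1,0)$, and $f$ has the stated form near $0$.

For all but finitely many $k$, both $Q_k$ and $y_k$ lie on the paraboloid, and $y_k$ is the only minimizer on the whole paraboloid. For the remaining $k$, the point $y_k$ is strictly better than $x^*$, and hence than every point of $\Gamma$ if $r$ is small. Lemma 3.5 therefore applies with $k_0=1$.

*The start.* Start from the single point $y_0$. Suppose that the current corral is a proper subset of the set $Q_1$ in (3.4), with nearest point $x=(\zeta,w)$. Then $w$ lies on the boundary of $S_1$, so $\|w\|\ge2$ and the algorithm does not stop. Some $y_i\in Q_1$ has $\langle w,\tilde a_i\rangle\le-2\|w\|$. Since $\zeta b_i\le Z/\kappa<1$,

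$$\langle x,y_i\rangle<\zeta+1-2\|w\|<\zeta-\|w\|.$$

Every point $y$ of $\Gamma\cup\{y_i\mid i\ge1\}$ has $\langle x,y\rangle\ge\zeta-\|w\|$. The next contact point therefore belongs to $Q_1$. The norm decreases strictly and $Q_1$ has finitely many subsets, so the algorithm reaches the corral $Q_1$. It then follows (3.4), and from some point on it agrees with the run in Theorem 3.7, up to a shift of the iteration count. $\boxtimes$

Taking $n=m$, and using Theorem 2.16 and Lemma 1.10, we obtain our answer to Problem 2.7.

**Corollary 3.10.** For every $m\ge2$,

$$q_m\le q_m^*\le\cos^2\frac\pi{m+1}. \tag{3.11}$$

In particular, $q_2^*=1/4$, $q_3^*=1/2$, and $q_m^*=1-\pi^2/m^2+O(m^{-3}\log m)$. The same statements hold if the infimum is restricted to runs in $\mathbf R^m$ that start from one point and use a fixed one of the two subprocedures. $\boxtimes$

These examples keep $n\sim\pi\sqrt{\kappa/2}$ points. Thus the bound (2.19) is asymptotically sharp within a factor $\sqrt2$. Their ratio is $1-2/\kappa$, so for large $\kappa$ they need about half the number of iterations per digit that (2.6) allows for the two-point method.

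### 3.3. Comparison with Numerical Results

Table 3.1 is computed from Hauser's results for paraboloids in $\mathbf R^3$ at unit distance from the origin.

**Table 3.1.** Iterations of Wolfe's method needed to reduce the error from $10^{-3}$ to $10^{-6}$, from [H2, Table 3.1].

| equal radii | iterations | unequal radii | iterations |
|---|---|---|---|
| 10, 10 | 5 | 100, 10 | 15 |
| 100, 100 | 5 | 1000, 10 | 10 |
| 1000, 1000 | 4 | 1000, 100 | 10 |

With equal radii, the run stays in a plane through the axis, so its corrals have at most two points. The ratio $q_2^*=1/4$ corresponds to $4.98$ iterations for three digits. With unequal radii, corrals of three points can occur, and $q_3^*=1/2$ corresponds to $9.97$ iterations.

Our theorem is asymptotic and the corral sizes were not reported, so it does not imply these finite counts. The agreement does suggest that five of the six runs were converging at about the fastest sustainable rate for their corrals.

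### 3.4. Conclusion

At a regular nearest point, the size of the corral limits the speed of Wolfe's method. A run that keeps $m$ points needs asymptotically at least $(1-o(1))m^2/\pi^2$ iterations to reduce its error by a factor $e$, and the constant is best possible. For two and three points we have found the best ratio exactly.

For $m\ge4$ a gap of lower order remains in (3.11). We conjecture that $q_m^*=\cos^2(\pi/(m+1))$ for every $m$. We have not determined how large the corrals of a typical run are. Our proof also uses the fact that every retained point has stayed in the corral since its insertion. It therefore does not apply to methods that store discarded points for reuse, a possibility that Hauser raised.
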